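# Towards Understanding the Width of Neural Representations: Sample Complexity at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2020) showed that a quadratic Taylor model, placed on a frozen and whitened layer of about $d^{\lceil p/2\rceil}$ random neurons, learns low-rank degree-$p$ polynomials from about as many samples. This width depends on the degree, which a learner rarely knows. We ask what happens at every other width. For Gaussian inputs, every $p$, and every width $d^\alpha$ with non-integer $\alpha>1$, we prove upper and lower bounds that hold for all second-order stationary points. Their exponents coincide, except in one family of windows where they differ by less than one. The exponent is discontinuous and non-monotone in $\alpha$. For quartics it is $5.5$ at $\alpha=1.5$, far worse than the exponent $4$ of a kernel method on the raw input, and it falls from $5$ to $2$ as $\alpha$ crosses $2$. The jumps come from an obstruction that applies to every frozen layer: interactions among $r$ neurons express degree $p$ only at width $\Omega(d^{\lceil p/r\rceil})$, although a parameter count suggests $d^{p/r}$.

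## 1 Introduction

A simple way to study the benefit of depth is to freeze a random first layer and train a tractable model on its output. Chen et al. [1] do this with the quadratic Taylor model of Bai and Lee [2]. After whitening, a layer of width $D\approx d^{\lceil p/2\rceil}$ lets that model learn low-rank degree-$p$ polynomials from $\widetilde O(d^{\lceil p/2\rceil})$ samples. The comparable bounds on the raw input are $d^{p-1}$ for the quadratic model and $d^p$ for kernels.

Their result concerns one width, matched to the target. In random feature regression, a generous width is harmless because the predictor approaches its kernel limit [4]. It is unclear whether a whitened representation is equally forgiving. This leads to our question:

*How does the sample complexity of the quadratic model depend on the width of the representation?*

Our contributions are as follows.

- We show that any frozen layer needs $\Omega(d^{\lceil p/r\rceil})$ neurons before functions of $r$ neurons at a time can approximate a typical degree-$p$ ridge polynomial. The activations and the readout weights are unrestricted. Random layers attain this exponent (Section 3).
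- We give an explicit sample exponent for the quadratic model at every non-integer $\alpha=\log_d D>1$. At some widths it relies on products of neurons recovering a signal that linear combinations cannot recover (Section 4).
- We prove a lower bound for the same training procedure. It matches the upper bound outside the exceptional windows, and at all these widths when $p\in\{1,2,3,4,6,7\}$ (Section 5).

**Organization.** Section 2 sets up the model, Section 6 discusses earlier work, and Section 7 concludes. The proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|f\|$ for the Gaussian $L_2$ norm, and $\|\cdot\|_*$ for the nuclear norm. For a matrix with rows $w_l$, $\|W\|_{2,4}^4=\sum_l|w_l|^4$. The monic Hermite polynomials are $He_q$. Constants $c,C>0$ may change from line to line and do not depend on $d$. The notation $\widetilde O$ hides powers of $\log d$, and "w.h.p." means with probability tending to one as $d\to\infty$.

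## 2 Preliminaries

**Problem setup.** We observe $n$ independent pairs $(x_i,y_i)$ with $x\sim N(0,I_d)$ and $\mathbb Ey^2=O(1)$. The loss is $\ell(z,y)=\sqrt{1+(z-y)^2}-1$, and $\mathcal R,\widehat{\mathcal R}$ are the population and empirical risks. A *low-rank degree-$p$ polynomial* is a sum of $O(1)$ terms $P(\beta^\top x)$, where $|\beta|=1$ and $P$ has degree at most $p$ and bounded coefficients. Our hard example is
$$f_\beta(x)=He_p(\beta^\top x)/\sqrt{p!}.$$

**Representation.** Fix $\delta>0$ and a non-integer $\alpha>1$, and put
$$D=\lceil d^\alpha\rceil,\qquad k=\lfloor\alpha\rfloor,\qquad\theta=\alpha-k.$$
Draw $v_1,\dots,v_D$ independently and uniformly from the unit sphere. Let
$$g_j(x)=\sigma(v_j^\top x),\qquad \sigma(z)=\mathbf 1\{z\ge1/2\},\qquad h(x)=\widehat\Sigma^{-1/2}g(x).$$
Here $\widehat\Sigma$ is the empirical version of $\Sigma=\mathbb E[gg^\top]$ on at least $d^{\alpha+\delta}$ separate unlabeled points, or $\Sigma$ itself. Let $B_h=\sup_x|h(x)|$.

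**Model and training.** With fixed random $w_{0,l}\sim N(0,I_D)$ and signs $a_l$, the Quad-Neural model of [1] is
$$f_W(x)=\frac1{2\sqrt m}\sum_{l=1}^m a_l\,\mathbf 1\{w_{0,l}^\top h(x)\ge0\}\,(w_l^\top h(x))^2 .$$
We call the indicators *gates*. Training returns any second-order stationary point (SOSP) of $\widehat{\mathcal R}(f_W)+\lambda\|W\|_{2,4}^4$, that is, a point with zero gradient and positive semidefinite Hessian. We take $m=\lceil d^M\rceil$ for any sufficiently large constant $M$, and $\lambda\ge B_h^4/m$. This is the overparametrized regime in which the landscape is benign.

**Two differences from [1].** We use Gaussian inputs with unit weights, whereas [1] uses unit inputs with Gaussian weights. We also fix the bias. The standard Gaussian biases $b_j$ of [1] are incompatible with its assumption that $\lambda_{\min}(\Sigma)$ is bounded below. Indeed, in that setting $\mathbb E[\Sigma_{jj}\mid b_j]$ is uniform on $[0,1]$, so $\mathbb E\lambda_{\min}(\Sigma)\le1/(D+1)$. With a fixed bias, we prove the required conditioning in Lemma 1.

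## 3 Expressivity of a frozen layer

We first set aside sampling and regularization. Given any vectors $v_1,\dots,v_D$, let $\mathcal A_r$ be the closed span of all square-integrable functions that depend on at most $r$ of the preactivations $v_j^\top x$. It contains every degree-$r$ polynomial in $g$, and hence in $h$.

**Theorem 1 (Width needed for interactions of order $r$).** *Fix $p,r\ge1$.*

1. *For every $D$ and all $v_1,\dots,v_D$, a uniformly random unit vector $\beta$ satisfies*
$$\mathbb E_\beta\inf_{f\in\mathcal A_r}\|f-f_\beta\|^2\ \ge\ 1-C\Big(\frac{D}{d^{\lceil p/r\rceil}}+\frac1d\Big).$$
2. *For the random layer of Section 2 with $\alpha>\lceil p/r\rceil$ and any $\beta$, w.h.p. some degree-$r$ polynomial in $g$ is within $d^{-c}$ of $f_\beta$.*

**Parameter counting is misleading.** A quadratic readout of $d^{1.9}$ neurons has about $d^{3.8}$ parameters, yet it captures a vanishing fraction of a typical cubic. A layer of width $d^\alpha$ supplies degree $\lfloor\alpha\rfloor$ per factor, and the fractional parts of $\alpha$ do not add up across factors.

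## 4 Learning at every width

The gates allow Quad-Neural to form higher powers of $h$, at a cost in norm. Their Hermite expansion has terms of degree zero and of odd degree, so the available orders are $2,3,5,7,\dots$. Let $t$ be the least of these with $tk\ge p$, and let $\iota\in\{0,1\}$ be the parity of $p+k$. Define
$$
\gamma=\begin{cases}\alpha,&t=2,\\[2pt]
\dfrac{p+(t-2)k}2+(t-1)\min\{\theta,\tfrac12\}+\iota\,(\tfrac12-\theta),&t\ge3.\end{cases}\tag{1}
$$
Call $(p,\alpha)$ *exceptional* if $t=3$, $\iota=1$ and $\theta>1/2$. Put $\bar\gamma=\gamma+2\theta-1$ in that case, and $\bar\gamma=\gamma$ otherwise.

**Theorem 2 (Upper bound).** *Let $f_\star$ be a low-rank degree-$p$ polynomial. Suppose $n\ge d^{\bar\gamma+\delta}$, and set $\lambda=d^{\alpha-\bar\gamma-\delta/2}$. Then w.h.p. every SOSP $\widehat W$ satisfies*
$$\mathcal R(f_{\widehat W})\le\mathcal R(f_\star)+d^{-c}.$$

The table gives $\bar\gamma$ for small degrees.

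| $p$ | $1<\alpha<2$ | $2<\alpha<3$ | $\alpha>3$ |
|---|---|---|---|
| 3 | $\min\{2\alpha,\,3\}$ | $\alpha$ | $\alpha$ |
| 4 | $\min\{3\alpha+1,\,7-\alpha\}$ | $\alpha$ | $\alpha$ |
| 5 | $\min\{4\alpha,\,6\}$ | $\alpha+2$ (exceptional above $2.5$) | $\alpha$ |
| 6 | $\min\{5\alpha+1,\,10-\alpha\}$ | $\min\{2\alpha,\,5\}$ | $\alpha$ |

**Overview of techniques.** We approximate the target by $\langle T,h^{\otimes t}\rangle$, where $T$ is a product of two tensors. Learning such a function costs about $D^{t-1}\|T\|_F^2$ samples. Two ideas make $\|T\|_F$ small.

1. **Contracting spare degrees.** We give each of the $t$ factors its own copy of the input and insert terms $\langle x_i,x_j\rangle/d$. These are close to $1$ when the copies agree, but have size $d^{-1/2}$ when the copies are independent. They therefore reduce $\|T\|_F$ while preserving the function.
2. **Using one degree too many.** A linear estimate of a degree-$(k+1)$ polynomial is dominated by noise. After a contraction the noise can average out, so these estimates become useful inside a product. This produces the change of slope at $\theta=1/2$.

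## 5 A lower bound for all stationary points

**Theorem 3 (Lower bound).** *Let $y=f_\beta(x)$ for any unit vector $\beta$, and suppose $n\le d^{\gamma-\delta}$. Then w.h.p., simultaneously for all $\lambda\ge B_h^4/m$, every SOSP $\widehat W$ satisfies*
$$\|f_{\widehat W}-f_\beta\|^2\ge1-o(1)\qquad\text{and}\qquad\mathcal R(f_{\widehat W})\ge c(\log d)^{-2p}.$$

In squared error, the trained model is thus asymptotically no better than the zero predictor. Outside the exceptional windows, $d^{\gamma+o(1)}$ is exactly the sample size at which polynomially small risk becomes attainable.

**The cost of a mismatched width.** Three consequences follow from (1).

- Beyond width $d^{\lceil p/2\rceil}$, the sample complexity is $D^{1+o(1)}$. Extra neurons must be paid for with extra labels.
- For $\alpha<\lceil p/2\rceil$, we have $\gamma\ge p-p/t\ge2p/3$, and the exponent jumps at $\alpha=\lceil p/2\rceil$.
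- A whitened neural representation can be polynomially worse than a kernel method on the raw input. Examples are $p=4,5,6$ at width $d^{3/2}$.

**Overview of techniques.** Every SOSP has $\|W\|_{2,4}^4=\widetilde O(n/D)$, which is the cost of memorizing the labels. We construct a test function close to $f_\beta$ that is *exactly* orthogonal to all orders below $t$ in the gate expansion. We then bound its correlation with the remaining orders. The result is that correlating with the test function requires $\|W\|_{2,4}^4\ge d^{\gamma-\alpha-o(1)}$.

## 6 Related work

**Random features.** Ghorbani et al. [3] showed that linear readouts of $d^\alpha$ random neurons fit polynomials of degree $\lfloor\alpha\rfloor$. Mei et al. [4] determined the joint dependence on width and sample size. Theorem 1 extends the width threshold to interactions of any order. Its annihilating polynomials are in the tradition of Lin and Pinkus [5], and Lemma 1 follows the kernel decomposition of [3, 4]. Wadia et al. [8] showed that whitening can hurt generalization by removing information from the training set. Our effect persists under exact population whitening.

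**Quadratic models.** The closest results are the upper bounds of [1, 2]. We use their generalization bound and a blockwise form of their landscape argument. The authors of [1] remark that their construction extends to other degrees of the intermediate features, without giving rates. We know of no earlier determination of the exponent as a function of the representation width. Sharp analyses of quadratic networks [13, 14] concern models without the frozen nonlinear layer and the gates.

**Learned representations.** Training the first layer leads to different guarantees [9, 10], as do layerwise spectral methods [11, 12]. The correlational query barrier of [9] has exponent $p/2$ and does not depend on width. Theorem 3 is specific to Quad-Neural, and its exponent can exceed $p$.

## 7 Conclusion

The advantage of a whitened neural representation depends sharply on its width, with thresholds at integer powers of the dimension. We have not closed the gap of $2\theta-1$ in the exceptional windows. We expect the upper bound to be correct there, since our lower bound replaces an operator norm by a Frobenius norm. The transitions at integer $\alpha$ also remain open.

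## A Proofs for Section 3

### A.1 Technical tools

We use the following standard facts, together with hypercontractivity for polynomials of bounded degree.

**Hermite expansions.** Let $\mathcal H_q$ be the degree-$q$ Hermite space, with projector $P_q$. The transform $F\mapsto\mathbb EF(x+\cdot)$ maps $\mathcal H_q$ bijectively onto the homogeneous polynomials of degree $q$. We denote its inverse, the Wick product, by $:\!\cdot\!:$. The transform of $P_qF$ is the degree-$q$ Taylor term of the transform of $F$.

Our activation has $\hat\sigma_e:=\mathbb E[\sigma(z)He_e(z)]\ne0$ for all $e$. For $e\ge1$ this coefficient is a nonzero multiple of $He_{e-1}(1/2)$, and a monic integer polynomial cannot vanish at $1/2$.

**Spherical harmonics** (see [3]). Let $\mathcal Y_e\subset\mathcal H_e$ be the space of homogeneous harmonic polynomials of degree $e$. For fixed $e$, its dimension is $N_e=(1+O(1/d))d^e/e!$. Let $G_e$ be the Gegenbauer polynomial with $G_e(1)=1$. The coefficients of $d^{e/2}G_e(z/\sqrt d)$ are within $O(1/d)$ of those of $He_e(z)$. Hence
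$$\big\|\,|x|^eG_e(\beta^\top x/|x|)-He_e(\beta^\top x)\big\|=O(d^{-1/2}).\tag{2}$$
Let $Y_\beta$ be the projection of $f_\beta$ onto $\mathcal Y_p$. By (2) and Schur's lemma,
$$\|f_\beta-Y_\beta\|^2=O(1/d),\qquad\mathbb E_\beta\langle Y_\beta,F\rangle^2\le Cd^{-p}\|F\|^2\quad\text{for all }F.\tag{3}$$

For $Y\in\mathcal Y_e$, the Funk–Hecke formula gives
$$\mathbb E_v[Y(v)\sigma(v^\top x)]=\lambda_e(|x|)\,Y(x/|x|),\tag{4}$$
where $\lambda_e(R)=\mathbb E[\sigma(Rs)G_e(s)]$ and $s$ is one coordinate of $v$. We have $\sum_eN_e\lambda_e(R)^2\le1$. Gaussian approximation of $\sqrt d\,s$ gives, for fixed $e$,
$$d^{e/2}\lambda_e(R)=\hat\sigma_e+O(d^{-c})\quad\text{when }|R/\sqrt d-1|\le d^{-1/3}.\tag{5}$$

Finally, Laplace's formula states that $G_e(z)=\mathbb E(z+is'\sqrt{1-z^2})^e$, where $s'$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. The base has modulus at most $\min\{1,|z|+|s'|\}$, so
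$$\sup_{e>k}|G_e(z)|\le C(|z|+d^{-1/2})^{k+1}.\tag{6}$$

### A.2 Proof of Theorem 1

For an integer $0\le k<p$, let $\mathcal I\subset\mathcal H_p$ be the span of
$$:\!(v_j^\top x)^{k+1}Q(x)\!:\,,\qquad j\le D,\quad Q\text{ homogeneous of degree }p-k-1.$$
Let $\mathcal N$ be the orthogonal complement of $\mathcal I$ in $\mathcal H_p$, with projector $\Pi$. We claim that
$$\dim\mathcal I\le Dd^{p-k-1},\qquad\text{and}\qquad\mathcal N\perp\mathcal A_r\ \text{ whenever }rk<p.\tag{7}$$
The dimension bound is immediate. If $F$ depends on $r$ preactivations, so does its transform. The degree-$p$ Taylor term is then a combination of monomials in $r$ of the forms $v_j^\top x$. When $p>rk$, each monomial has an exponent of at least $k+1$. Thus $P_pF\in\mathcal I$, which proves (7).

Take $k=\lceil p/r\rceil-1$. Since $\Pi Y_\beta\perp\mathcal A_r$, the projection of $f_\beta$ onto $\mathcal A_r$ has norm at most $\|f_\beta-\Pi Y_\beta\|$. Summing (3) over an orthonormal basis of $\mathcal I$ gives
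$$\mathbb E_\beta\|f_\beta-\Pi Y_\beta\|^2\le C(d^{-1}+Dd^{-k-1}).$$
This proves part 1.

For part 2, apply Lemma 3 below to the empty graph on $r$ vertices. It approximates a monic polynomial in $\beta^\top x$ of each degree up to $p$, and $f_\beta$ is a fixed linear combination of these. ∎

## B Results on whitened features and stationary points

From now on $k=\lfloor\alpha\rfloor$. Put $\omega(x)=|h(x)|/\sqrt D$, and let $\rho(x,x')$ be the cosine between $h(x)$ and $h(x')$. Expressions normalized by $|h|$ are set to zero where $h=0$.

**Lemma 1 (Geometry of the representation).** *There is $c>0$ such that, for every fixed $A$, the following hold w.h.p. over the representation.*

(a) *$\widehat\Sigma\succeq cI$, $\ \frac12I\preceq\mathbb E[hh^\top]\preceq2I$, and $B_h^2=O(D)$.*

(b) *With probability at least $1-d^{-A}$ over independent $x,x'$, we have $|\omega(x)^2-1|\le d^{-c}$ and $|\rho(x,x')|\le d^{-c}$.*

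*Proof.* Let $\mu_e=\mathbb E\lambda_e(|x|)^2$. By (4), $\Sigma_{ij}=\sum_e\mu_eN_eG_e(v_i^\top v_j)$. Let the rows of $Y$ be the values at the $v_j$ of an orthonormal basis of spherical harmonics of degree at most $k$. Then
$$\Sigma=Y\Lambda Y^\top+\tau(I+E),\qquad\tau=\sum_{e>k}\mu_eN_e.$$
By (5), $\Lambda\succeq cd^{-k}I$ and $\tau\asymp1$. The matrix $E$ is a convex combination of the matrices $E_e=[G_e(v_i^\top v_j)]-I$ with $e>k$.

We use [7, Theorem 5.62]: independent isotropic vectors $A_1,\dots,A_D\in\mathbb R^N$ of norm $\sqrt N$, with $N\ge D$, have a normalized Gram matrix $H=[\langle A_i,A_j\rangle/N]$ satisfying
$$\mathbb E\|H-I\|_{\rm op}\le C\Big(\log D\cdot\mathbb E\max_j\sum_{i\ne j}H_{ij}^2\Big)^{1/2}.$$
Together with (6), this gives $\mathbb E\|E_e\|_{\rm op}=\widetilde O(\sqrt{D/d^{k+1}})$ uniformly in $e>k$. So $\|E\|_{\rm op}\le d^{-c}$ w.h.p., and then $|\Sigma^{-1/2}g|^2=O(D)$. Put $\Sigma_0=Y\Lambda Y^\top+\tau I$. The matrix Chernoff inequality now gives, w.h.p.,
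$$(1-d^{-c})\Sigma_0\preceq\widehat\Sigma\preceq(1+d^{-c})\Sigma_0,\qquad Y^\top Y\succeq\tfrac D2I.\tag{8}$$
This proves (a).

For (b), fix $x$ and split $v\mapsto\sigma(v^\top x)$ into harmonics of degree at most $k$ and a remainder. This gives $g(x)=Yb(x)+\zeta(x)$ with $|b(x)|\le1$. The coordinates of $\zeta(x)$ are independent, and each of their moments is $O(1)$. The vector $Y^\top\zeta(x)$ is a sum of independent centered vectors, so its $L_q$ norm is $O_q(\sqrt{Dd^k})$ for every $q$.

By (8), the projection of $\zeta(x)$ onto the range of $Y$ therefore has length at most $d^{-c}\sqrt D$, outside an event of superpolynomially small probability. Also, $Y^\top\Sigma_0^{-1}Y\preceq\Lambda^{-1}$, and $\Sigma_0=\tau I$ on the orthogonal complement of that range. Hence
$$|\Sigma_0^{-1/2}g(x)-\tau^{-1/2}\zeta(x)|\le Cd^{-c}\sqrt D.$$
With the same type of failure probability, $\langle\zeta(x),\zeta(x')\rangle/D$ is within $d^{-c}$ of its mean
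$$\sum_{e>k}N_e\lambda_e(|x|)\lambda_e(|x'|)\,G_e\Big(\frac{\langle x,x'\rangle}{|x||x'|}\Big).$$
For typical independent $x,x'$, this mean is $O(d^{-c})$ by (6). For $x'=x$, it equals $\lambda_0(|x|)-\sum_{e\le k}N_e\lambda_e(|x|)^2$, because $\sigma^2=\sigma$. By (5), this is $\tau+O(d^{-c})$ for typical $x$. Atypical inputs have superpolynomially small probability. Now (8), Fubini's theorem and Markov's inequality give (b). ∎

Averaging over a gate $w_0$ produces the kernel
$$K(x,x')=\Big(\frac14+\frac{\arcsin\rho}{2\pi}\Big)\langle h(x),h(x')\rangle^2=\sum_s\kappa_s\,\rho^s\langle h(x),h(x')\rangle^2.\tag{9}$$
The sum runs over $s=0$ and odd $s$. Its coefficients are positive and sum to $1/2$.

**Lemma 2 (Stationary points).** *Let $\lambda\ge B_h^4/m$.*

(a) *Every SOSP $W$ and every $W^*$ satisfy*
$$\widehat{\mathcal R}(f_W)+\lambda\|W\|_{2,4}^4\le\widehat{\mathcal R}(f_{W^*})+11\lambda\|W^*\|_{2,4}^4.$$

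(b) *If $n\le d^\gamma$, then w.h.p., for all such $\lambda$, every SOSP has $\|W\|_{2,4}^4=\widetilde O(n/D)$.*

*Proof.* Write $h_i=h(x_i)$ and $\xi_i=\ell'(f_W(x_i),y_i)/n$, and let
$$M_l(\xi)=\sum_i\xi_i\mathbf 1\{w_{0,l}^\top h_i\ge0\}h_ih_i^\top.$$
Evaluate the Hessian in a direction $z$ supported on row $l$. Since $\ell''\le1$, its nonnegativity gives
$$-\frac{a_l}{\sqrt m}z^\top M_l(\xi)z\le\Big(12\lambda+\frac{B_h^4}m\Big)|w_l|^2|z|^2\le13\lambda|w_l|^2|z|^2.\tag{10}$$
The gradient vanishes in the direction $W$, so
$$\sum_i\xi_if_W(x_i)=-2\lambda\|W\|_{2,4}^4.\tag{11}$$
Sum (10) with $z=w_l^*$, and use (11) and convexity of $\ell$:
$$\widehat{\mathcal R}(f_{W^*})\ge\widehat{\mathcal R}(f_W)+2\lambda\|W\|_{2,4}^4-\tfrac{13}2\lambda\|W\|_{2,4}^2\|W^*\|_{2,4}^2.$$
The inequality $\frac{13}2ab\le a^2+11b^2$ proves (a).

For (b), Lemma 1 applies w.h.p. to all training points and pairs. For a large fixed odd $s$, Gershgorin's theorem gives $[\rho(x_i,x_j)^{s+2}]\succeq I/2$. All terms in (9) are positive semidefinite, so $[K(x_i,x_j)]\succeq cD^2I$.

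Let $F_l(\xi)=\lambda_{\max}(-a_lM_l(\xi))_+^2$. For a fixed unit vector $\xi$, averaging over $a_l$ and $w_{0,l}$ gives
$$\mathbb EF_l(\xi)\ge\tfrac12\mathbb E\|M_l(\xi)\|_{\rm op}^2\ge\frac1{2D}\sum_{i,j}\xi_i\xi_jK(x_i,x_j)\ge cD.$$
On the unit sphere, the values and the Lipschitz constant of $F_l$ are $O(nD^2)$. For $M$ large, Hoeffding's inequality on a net therefore shows that w.h.p. $m^{-1}\sum_lF_l(\xi)\ge cD|\xi|^2$ for all $\xi$. By (10),
$$c\sqrt D\,|\xi|\le\lambda\|W\|_{2,4}^2.$$
Since $\xi_i(f_W(x_i)-y_i)\ge0$, equation (11) gives $2\lambda\|W\|_{2,4}^4\le|\xi|(\sum_iy_i^2)^{1/2}$. Thus $\|W\|_{2,4}^4\le C\sum_iy_i^2/D$, and Markov's inequality completes the proof. ∎

## C Proofs for Section 4

For $t\ge3$, we use an equivalent form of (1):
$$\gamma=\min_{0\le j\le t}\gamma_j,\qquad\gamma_j=\Big\lceil\frac{p+tk+j}2\Big\rceil+(t-j)\theta-\alpha.\tag{12}$$
To check this, note that an index with parity different from $\iota$ is beaten by $j+1$, or by $j-1$ if $j=t$. On indices of parity $\iota$, the expression is linear with slope $1/2-\theta$. The minimum is thus at $j=\iota$ if $\theta\le1/2$, and at $j=t-1+\iota$ otherwise. Substitution gives (1).

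### C.1 Expressivity of products of neurons

**Lemma 3.** *Fix a loopless multigraph on $[t]$ with $L$ edges, and integers $p_i\ge0$. Put $e_i=p_i+\deg(i)$, and let $L(S)$ count the edges that meet $S$. Suppose that*
$$\sum_{i\in S}(e_i-\alpha)<L(S)\quad\text{for every nonempty }S\subset[t].\tag{13}$$
*Then, for any unit $\beta$, w.h.p. there is a tensor $T$ that factors over the components of the graph and satisfies*
$$\Big\|\langle T,h^{\otimes t}\rangle-\prod_iHe_{p_i}(\beta^\top x)\Big\|\le d^{-c},\qquad\|T\|_F^2=\widetilde O\big(d^{-L+\sum_i(e_i-\alpha)_+}\big).$$

*Proof.* Choose $L+1$ orthogonal subspaces of dimension $d'=\lfloor d/(L+1)\rfloor$. One contains $\beta$, and the others are indexed by the edges $\epsilon$. Write $x^\epsilon$ for the projection onto the subspace of $\epsilon$. Let $Q_q$ be the harmonic approximation (2) to $He_q(\beta^\top x)$, formed within the first subspace. Define
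$$\Psi(x_1,\dots,x_t)=\prod_iQ_{p_i}(x_i)\prod_{\epsilon=\{i,i'\}}\frac{\langle x_i^\epsilon,x_{i'}^\epsilon\rangle}{d'}.$$
The factors involving $x_i$ use disjoint coordinates. Hence $\Psi$ is harmonic and homogeneous of degree $e_i$ in $x_i$.

Write $\tilde x=\sqrt d\,x/|x|$. Split the neurons into nearly equal groups $J_1,\dots,J_t$, and set
$$F(x_1,\dots,x_t)=\operatorname*{avg}_{j_i\in J_i}\ \Psi(\tilde v_{j_1},\dots,\tilde v_{j_t})\prod_i\frac{d^{e_i/2}}{\hat\sigma_{e_i}}g_{j_i}(x_i).$$
This equals $\langle T,\bigotimes_ih(x_i)\rangle$ for a tensor $T$ that factors over components. By (4), its mean over the neurons is
$$\Psi(\tilde x_1,\dots,\tilde x_t)\prod_i d^{e_i/2}\lambda_{e_i}(|x_i|)/\hat\sigma_{e_i}.$$
When all $x_i=x$, (2) and (5) show that this mean is within $O(d^{-c})$ of $\prod_iHe_{p_i}(\beta^\top x)$ in $L_2$.

To bound the variance, group pairs of index tuples by the set $S$ of positions where they agree. Integrating the other positions with (4) gives
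$$\operatorname{Var}F\le C\sum_{S\ne\emptyset}\ \prod_{i\in S}\frac{d^{e_i}}D\ \mathbb E_{v_S}\Psi(\tilde v_S,\tilde x_{S^c})^2,\tag{14}$$
where $v_S$ consists of independent uniform vectors. An edge factor with independent endpoints has $L_q$ norm $O_q(d^{-1/2})$, and every other factor has $L_q$ norm $O_q(1)$.

For $x_1=\dots=x_t=x$, Hölder's inequality bounds the $x$-average of the term $S$ by $Cd^{\sum_{i\in S}(e_i-\alpha)-L(S)}$. This is $O(d^{-c})$ by (13). For independent $x_i$, every edge contributes, so
$$\mathbb EF^2\le Cd^{-L}\prod_i(1+d^{e_i}/D).$$
Lemma 1(a) gives $\|T\|_F^2\le2^t\,\mathbb E_{x_1,\dots,x_t}F^2$. Markov's inequality proves both claims. ∎

**Choosing the graph.** If $t=2$, take no edges and $p_1+p_2=p$ with $p_i\le k$.

If $t\ge3$, let $j$ be the minimizer identified after (12), except that we take $j=1$ in the exceptional case. Give the first $j$ vertices $e_i=k+1$ and the others $e_i=k$. Start with the following edges:

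- for $j=0$, none;
- for $j=1$, the edge $\{1,2\}$;
- for $j=t-1$, the matching $\{1,2\},\dots,\{t-2,t-1\}$;
- for $j=t\ge5$, that matching together with $\{t-1,t\}$.

Then add $\lfloor(tk-p)/2\rfloor\le k-1$ copies of $\{1,2\}$. In each case $L=(tk+j-p)/2$, and the numbers $p_i=e_i-\deg(i)$ are nonnegative and sum to $p$. Vertices $1$ and $t$ lie in different components.

Condition (13) holds because each of the first $j$ vertices meets an edge. For $j\le1$ this is enough. For $j>1$, we also use $1-\theta<1/2$ and $L(S)\ge|S\cap[j]|/2$. Lemma 3 now gives $\|T\|_F^2=\widetilde O(d^{-L+j(1-\theta)})$. In all cases, including $t=2$, we obtain
$$D^{t-2}\|T\|_F^2=\widetilde O(d^{\bar\gamma-\alpha}).\tag{15}$$
Lowering the $p_i$ preserves (13) and (15). We can therefore approximate a monic polynomial in $\beta^\top x$ of every degree up to $p$ at this cost.

### C.2 Proof of Theorem 2

**From tensors to gates.** Let $s=t-2$, which is zero or odd. For $w\sim N(0,I_D)$,
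$$\mathbb E_w\big[\mathbf 1\{w^\top h\ge0\}:\!w^{\otimes s}\!:\big]=c_s\,(h/|h|)^{\otimes s},\qquad c_s\ne0.$$
Let $Z(w)$ be $D^{s/2}/c_s$ times the contraction of $T$ with $:\!w^{\otimes s}\!:$ in its middle $s$ positions. Then
$$\mathbb E_w\big[\mathbf 1\{w^\top h\ge0\}\,h^\top Z(w)h\big]=\omega^{-s}\langle T,h^{\otimes t}\rangle.\tag{16}$$
Both (16) and $\langle T,h^{\otimes t}\rangle$ are bounded by a power of $d$. By Lemma 1(b), they differ by $O(d^{-c})$ in $L_2$.

To bound the nuclear norm, write $:\!w^{\otimes s}\!:\,=\mathbb E_{w'}z^{\otimes s}$, where $z=w+iw'$ and $w'$ is an independent copy of $w$. We have $T=T_1\otimes T_2$, with positions $1$ and $t$ in different factors. Contracting with $z^{\otimes s}$ thus gives a rank-one matrix $A_1(z)A_2(z)^\top$. The complex Gaussian moment formula gives $\mathbb E|A_i(z)|^2\le C\|T_i\|_F^2$. By Jensen's inequality, hypercontractivity and (15),
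$$\mathbb E\|Z(w)\|_*^2\le CD^s\|T\|_F^2=\widetilde O(d^{\bar\gamma-\alpha}).$$
Taking a bounded linear combination and symmetrizing, we obtain a symmetric $Z$ with this bound for which the left side of (16) is within $d^{-c}$ of $f_\star$.

**From infinite to finite width.** We use Maurey's sampling argument. For each $l$, pick a unit eigenvector $z_l$ of $Z(w_{0,l})$ with probability proportional to the absolute value of its eigenvalue. If that eigenvalue has sign $a_l$, set
$$w_l^*=2m^{-1/4}\|Z(w_{0,l})\|_*^{1/2}z_l,$$
and otherwise set $w_l^*=0$. The mean of $f_{W^*}(x)$ is the left side of (16). Its variance is at most $CB_h^4\,\mathbb E\|Z\|_*^2/m$, and $\mathbb E\|W^*\|_{2,4}^4\le16\,\mathbb E\|Z\|_*^2$. Hence, w.h.p.,
$$\|f_{W^*}-f_\star\|\le d^{-c},\qquad\lambda\|W^*\|_{2,4}^4=\widetilde O(d^{-\delta/2}).$$

**Generalization.** The matrix $W^*$ is independent of the labeled data, so $\widehat{\mathcal R}(f_{W^*})\le\mathcal R(f_\star)+d^{-c}$ w.h.p. By Lemma 2(a), every SOSP satisfies
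$$\widehat{\mathcal R}(f_{\widehat W})\le\mathcal R(f_\star)+d^{-c},\qquad\|\widehat W\|_{2,4}^4\le C/\lambda.$$
Theorem 1(2) of [1], applied to the centered loss $\ell(z,y)-\ell(0,y)$, bounds the expected uniform deviation over $\|W\|_{2,4}\le B$ by
$$\frac C{\sqrt n}\Big(1+B_hB^2\sqrt{\log(2Dm)\ \mathbb E\big\|n^{-1}\textstyle\sum_ih_ih_i^\top\big\|_{\rm op}}\Big).$$
Since $n\ge d^{\alpha+\delta}$, the matrix Chernoff inequality makes the last expectation $O(1)$. With $B^4=C/\lambda$, the deviation is $\widetilde O(d^{-\delta/4})$. Chebyshev's inequality controls the centering term, and the theorem follows. ∎

## D Proofs for Section 5

### D.1 Correlation with high-order products

Assume $t\ge3$, and recall $\Pi$ from Appendix A.2. For $I\in[D]^r$, let $h_I$ be the product of the corresponding coordinates of $h$.

**Lemma 4.** *For each fixed odd $r\ge t$, w.h.p.,*
$$d^{-p}\sum_{I\in[D]^r}\|\Pi h_I\|^2=\widetilde O\big(d^{-\gamma}D^{(r+t)/2-1}\big).$$

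*Proof.* We work on the event of Lemma 1(a), and assume $\max_{i\ne j}|v_i^\top v_j|\le\bar\rho:=\log d/\sqrt d$.

*Step 1: separate the low degrees.* Let $u(x)$ list an orthonormal basis of the polynomials of degree at most $k$. Let $\eta$ be $\sigma$ minus its Hermite expansion up to degree $k$, and put $\eta_j=\eta(v_j^\top x)$. Then
$$h=\mathbb E[hu^\top]\,u+\widehat\Sigma^{-1/2}(\eta_j)_{j\le D},$$
and both matrices have bounded operator norm. It suffices to bound the same sum for products of $r$ coordinates of $u$ and $(\eta_j)$.

Consider products with $b$ factors from $u$, with $j$ neurons appearing once, and with $j_2$ neurons appearing at least twice. Then $r\ge b+j+2j_2$. Let $F$ be the product of the neuron factors. There are $O(D^{j+j_2})$ choices of $F$.

*Step 2: sum over the polynomial factors.* Up to an isometry, $u$ is the list of tensors $:\!x^{\otimes e}\!:/\sqrt{e!}$ with $e\le k$. For $\Phi\in\mathcal H_q$, Wick's formula writes $\mathbb E[\Phi u^{\otimes b}]$ as a sum of $O(1)$ tensors. Each is, up to a constant and a permutation, the coefficient tensor of $\Phi$ times $I_d^{\otimes\nu}$, where $q+2\nu\le bk$. Since $\|I_d\|_F^2=d$, every $\Phi\in L_2$ satisfies
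$$\|\mathbb E[\Phi u^{\otimes b}]\|_F^2\le C\sum_{q\le bk}d^{\lfloor(bk-q)/2\rfloor}\|P_q\Phi\|^2.$$
Apply this to $F$ times each element of an orthonormal basis of $\mathcal N$. Viewing $F$ as a multiplication operator, we get
$$\sum_{I}\|\Pi(u_IF)\|^2\le C\sum_{q\le bk}d^{\lfloor(bk-q)/2\rfloor}\|\Pi FP_q\|_{\rm HS}^2.\tag{17}$$

*Step 3: expand in the overlaps.* This step is a version of Taqqu's moment estimate [6]. Let $z_i=v_i^\top x$ be the preactivations in $F$, and let $V$ be the span of their weights. Use an orthonormal basis $H'H''$ of $\mathcal H_q$, where $H'$ has degree $q'$ on $V$ and $H''$ has degree $q''=q-q'$ on $V^\perp$. There are $O(d^{q''})$ elements for each $q''$, and
$$P_p(FH'H'')=\sum_{\sum_ip_i=p-q''}C_{\mathbf p}\ :\!\prod_iz_i^{p_i}\!:\,H''.$$
The projector $\Pi$ removes every term with some $p_i>k$. Each remaining term has norm $O(|C_{\mathbf p}|)$.

Expand $H'$ in monomials $\prod_iz_i^{e_i}$, with bounded coefficients and $\sum_ie_i\le q'$. A monomial contributes to $C_{\mathbf p}$ a bounded multiple of
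$$\partial_a^{\mathbf p}\ \mathbb E_{z\sim N(a,R)}\prod_iF_i(z_i)\Big|_{a=0}.$$
Here $R$ is the Gram matrix of the weights, and the $F_i$ are fixed functions of polynomial growth. For a neuron appearing once, $F_i(z)=z^{e_i}\eta(z)$.

This expression is smooth in the off-diagonal entries of $R$ near $R=I$. The Gaussian density satisfies $\partial_{R_{ii'}}=\partial_{a_i}\partial_{a_{i'}}$. At $R=I$, a derivative of order $\nu$ therefore equals $\prod_i\mathbb E[F_iHe_{p_i+\nu_i}]$, with $\sum_i\nu_i=2\nu$. It vanishes unless $p_i+\nu_i+e_i\ge k+1$ for every neuron appearing once.

Let $A$ be the sum of the $p_i$ over the repeated neurons. A nonzero derivative then requires
$$2\nu\ge j(k+1)-q'-(p-q''-A).$$
Taylor's theorem bounds $|C_{\mathbf p}|$ by $C\bar\rho^{\,\nu}$, for the least nonnegative integer $\nu$ satisfying this inequality. Consequently
$$d^{q''}C_{\mathbf p}^2=\widetilde O\big(d^{\lfloor(p-A+q-j(k+1))/2\rfloor}\big).$$
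Combine this with (17) and the number of choices of $F$. Each of the $O(1)$ patterns contributes $\widetilde O(d^{\,j_2\alpha+\Gamma(b,j,p-A)})$, where
$$\Gamma(b,j,P)=j\alpha+\Big\lfloor\frac{P+bk-j(k+1)}2\Big\rfloor.$$

*Step 4: maximize over patterns.* By (12),
$$\Gamma^*:=\max_{b+j=t}\Gamma(b,j,p)=(t-1)\alpha+p-\gamma.$$
Let $j'$ count the repeated neurons with $p_i\ge1$, so that $A\ge j'$. The identity $\Gamma(b+1,j+1,P+1)=\Gamma(b,j,P)+\alpha$ gives
$$j_2\alpha+\Gamma(b,j,p-A)\le(j_2-j')\alpha+\Gamma(b+j',j+j',p).$$
Put $r'=b+j+2j'$, so that $r'+2(j_2-j')\le r$. Because $q''\le bk$ and every $p_i\le k$, we have $p\le(b+j+j')k\le r'k$.

If $r'$ is even, increase both $r'$ and the first argument of $\Gamma$ by one. This cannot decrease $\Gamma$, and $r'+2(j_2-j')\le r$ still holds because $r$ is odd. Now $r'$ is odd and $r'k\ge p$, so $r'\ge t$.

Lowering the first argument of $\Gamma$ by two decreases it by $k$. Lowering the second by two decreases it by $2\alpha-k-1$. Both amounts are at most $\alpha$. After $(r'-t)/2$ such steps, the two arguments sum to $t$. The exponent is therefore at most
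$$\Gamma^*+\Big(\frac{r'-t}2+j_2-j'\Big)\alpha\le\Gamma^*+\frac{r-t}2\alpha,$$
which is the claim. ∎

### D.2 Proof of Theorem 3

By rotation invariance, we may take $\beta$ uniform and independent of the representation. Lemma 2(b) gives $\|\widehat W\|_{2,4}^4=\widetilde O(n/D)$. In particular, $\sup_x|f_{\widehat W}(x)|$ is at most a power of $d$.

We will construct a function $\psi$, equal to a bounded function times a degree-$p$ polynomial of norm at most one, such that w.h.p.
$$\|\psi-f_\beta\|=o(1),\qquad\langle\psi,f_{\widehat W}\rangle=o(1)\ \text{ for all SOSPs}.\tag{18}$$
Then $\langle\psi,f_\beta-f_{\widehat W}\rangle=1-o(1)$, and Cauchy–Schwarz gives the bound on squared error. By hypercontractivity, the part of $\psi$ where $|\psi|>(\log d)^p$ has superpolynomially small $L_2$ norm. Hence $\mathbb E|f_\beta-f_{\widehat W}|\ge\frac12(\log d)^{-p}$, and Jensen's inequality gives the risk bound.

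**The case $t=2$.** Take $\psi=f_\beta$. By Lemma 1(a),
$$\mathbb E|f_{\widehat W}|\le m^{-1/2}\sum_l|\hat w_l|^2\le\|\widehat W\|_{2,4}^2=\widetilde O(d^{-\delta/2}).$$
Truncating $\psi$ at $(\log d)^p$ proves (18).

**The test function for $t\ge3$.** Put $t_0=\max\{t-4,0\}$. Let $\Pi'$ project onto
$$\mathcal N'=\{F\in\mathcal N:\ \mathbb E[F\omega^{t_0}hh^\top]=0\},$$
and define
$$\tilde f=\Pi'Y_\beta,\qquad\psi=\omega^{t_0}\tilde f.$$
If $t=3$, then $\mathcal N'=\mathcal N$ by (7). If $t\ge5$, then $p\ge3k+1>2\alpha$, so we have imposed at most $D^2=o(d^p)$ further constraints. In both cases $\mathcal N'$ has codimension $o(d^p)$ in $\mathcal H_p$. By (3) and Lemma 1, $\|\psi-f_\beta\|=o(1)$ w.h.p.

**Correlation with the model.** For every $W$, Cauchy–Schwarz gives
$$\langle\psi,f_W\rangle^2\le\|W\|_{2,4}^4\cdot\frac1m\sum_l\big\|\mathbb E_x[\psi\,\mathbf 1\{w_{0,l}^\top h\ge0\}hh^\top]\big\|_F^2.\tag{19}$$
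The function $\psi$ is independent of the gates. By (9), the mean of the last factor over the gates is $\sum_s\kappa_sU_s$, where
$$U_s=D^{-s}\big\|\mathbb E_x[\tilde f\,\omega^{t_0-s}h^{\otimes(s+2)}]\big\|_F^2.$$
We bound these terms in three ranges.

*Low orders.* We have $U_0=0$ by the definition of $\mathcal N'$. For odd $s\le t-4$, the exponent $t_0-s$ is even and nonnegative. The entries of $\omega^{t_0-s}h^{\otimes(s+2)}$ are then polynomials of degree $t-2$ in $h$. Since $(t-2)k<p$, equation (7) gives $U_s=0$.

*Very high orders.* The terms of (9) with $s>S$ sum to at most $CD^2|\rho|^S$ in absolute value. By Lemma 1(b), a sufficiently large constant $S$ makes $\sum_{s>S}\kappa_sU_s\le d^{-\gamma}$.

*Intermediate orders.* Let $s$ be odd with $t-2\le s\le S$. Replace $\omega^{t_0-s}$ by its Taylor polynomial in $\omega^2$ around $1$, of a large fixed degree. By Lemma 1(b), the resulting error can be made smaller than any prescribed inverse power of $d$. On the exceptional set of that lemma, we use that $\omega^{t_0-s}h^{\otimes(s+2)}$ and its replacement are bounded by a power of $d$.

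The term $\omega^{2\nu}$ contributes $D^{-\nu}$ times a contraction of $\mathbb E_x[\tilde fh^{\otimes r}]$ with $I_D^{\otimes\nu}$, where $r=s+2+2\nu\ge t$ is odd. Its contribution to $U_s$ is therefore at most $CD^{-s-\nu}\|\mathbb E_x[\tilde fh^{\otimes r}]\|_F^2$. By (3), the inclusion $\mathcal N'\subset\mathcal N$ and Lemma 4, the average of this quantity over $\beta$ is at most
$$CD^{-s-\nu}d^{-p}\sum_I\|\Pi h_I\|^2=\widetilde O\big(d^{-\gamma}D^{(t-s)/2}\big)\le\widetilde O(d^{-\gamma}D).$$

By Markov's inequality, the last factor of (19) is $\widetilde O(d^{-\gamma}D)$ w.h.p. Every SOSP then satisfies
$$\langle\psi,f_{\widehat W}\rangle^2=\widetilde O\Big(\frac nD\cdot d^{-\gamma}D\Big)=\widetilde O(d^{-\delta}).$$
This proves (18) and the theorem. ∎
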